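# Sharp Coupling Thresholds and Lower Bounds on the Control for Systems of Evolution Hemivariational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Liu, Yao and Yao obtained solutions and feasible pairs for a system of two evolution hemivariational inequalities whose potential has vanishing mixed differences. We determine how far this hypothesis can be relaxed to a bound by a mixed modulus of continuity. The answer depends on two numbers attached to the modulus. For compact semigroups, every potential in the resulting class admits solutions for all $L^2$ loads if and only if both numbers vanish, and for a dense set of loads if and only if at least one vanishes. When neither vanishes, we construct a time-dependent potential, smooth in each state variable, whose solvable loads are nowhere dense and include no $L^p$ function with $p>2$, whatever the initial state. The main step is an example with a lower bound for the $L^1$ norm of every load admitting a solution. That example can be taken time-independent when both state spaces have dimension at least three.

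*2020 Mathematics Subject Classification.* 34G25; 49J52; 47J20; 93B52.

*Keywords.* Evolution hemivariational inequalities, Partial Clarke subdifferential, Feasible pairs, Mixed modulus of continuity, Nonexistence.

## 1. Introduction

Systems of hemivariational inequalities describe several fields interacting through a nonsmooth, nonconvex potential. Each field is driven by a partial Clarke subdifferential. Unlike the full subdifferential, a partial one need not be upper semicontinuous in the whole state, so existence theorems restrict the coupling. Repovš and Varga [15] assumed Clarke regularity or joint upper semicontinuity of the partial directional derivatives. Migórski [13] treated history-dependent evolution systems under a relaxed monotonicity condition with Lipschitz cross terms. Ceng, Liu, Yao and Yao [2] extended the feedback control results of Huang, Liu and Zeng [9] to systems by means of an identity for the potential, which also appears in [17].

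Let us recall the setting of [2]. Let $I=[0,T]$. For $i=1,2$, let $V_i\neq\{0\}$ be a real separable Hilbert space, $A_i$ the generator of a $C_0$-semigroup $T_i(t)$ on $V_i$, $U_i$ a reflexive Banach space and $B_i:U_i\to V_i$ a bounded linear operator. The system for $x=(x_1,x_2)$ is
$$
\langle -x_i'(t)+A_ix_i(t)+g_i(t),v_i\rangle+J_i^\circ(t,x(t);v_i)\ge0\quad\text{for a.e. }t,\ \forall v_i\in V_i,\ i=1,2,\tag{1}
$$
where $J_i^\circ$ is the Clarke directional derivative in the $i$th state variable. We call $g=(g_1,g_2)$ the *load*. The feedback control system consists of (1) and
$$
g_i=B_iu_i,\qquad u_i(t)\in\mathcal U_i(t,x(t)),\qquad x(0)=x^0.\tag{2}
$$
Hypothesis (HJ4) of [2] requires the mixed difference
$$
\Box J(t;x,y)=J(t,x_1,x_2)+J(t,y_1,y_2)-J(t,x_1,y_2)-J(t,y_1,x_2)
$$
to vanish. This forces $J$ to be the sum of a function of $(t,x_1)$ and a function of $(t,x_2)$, so the potential does not couple the two inequalities. Our purpose is to find out how large $\Box J$ may be. We assume instead that
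$$
|\Box J(t;x,y)|\le m(t)\,\omega(\|x_1-y_1\|,\|x_2-y_2\|),\qquad m\in L^2(I),\tag{3}
$$
where $\omega$ is a mixed modulus of continuity, and we put
$$
\ell_1=\lim_{r\to0^+}\sup_{s>0}\frac{\omega(s,r)}{s},\qquad \ell_2=\lim_{r\to0^+}\sup_{s>0}\frac{\omega(r,s)}{s}.
$$
Under the remaining hypotheses of [2] we prove the following classification. It holds for every choice of the spaces, the compact semigroups and the initial state.

| Condition | Case $\omega=s^\alpha r^\beta$, $0<\alpha,\beta\le1$ | Set of solvable $L^2$ loads |
|---|---|---|
| $\ell_1=\ell_2=0$ | $\alpha=\beta=1$ | always the whole space |
| exactly one $\ell_i$ is zero | exactly one exponent is $1$ | always dense, but may omit $0$ |
| $\ell_1,\ell_2>0$ | $\alpha,\beta<1$ | may be nowhere dense and disjoint from all $L^p$, $p>2$ |

The first line follows from a standard semicontinuity argument. The main result is the third line, where existence cannot be restored by a small change of the load, by a change of the initial state or by shortening the interval. It rests on an example in which every solution obeys
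$$
\int_a^b\|g(t)\|\,dt\ge M(b-a)-\eta,
$$
with $M,\eta>0$ prescribed.

We know of no earlier result of this kind for (1). Hájek and Johanis [8] constructed continuous autonomous equations without any solution in infinite-dimensional spaces, where compactness is absent. Our obstruction is finite-dimensional. The pathological flows of Daniilidis and Drusvyatskiy [4] concern the full Clarke subdifferential, for which trajectories do exist.

Our construction uses three known ideas. A discontinuous field may drive trajectories into a point where it does not vanish [6]. A travelling wave of zero mean transports particles, an effect known as Stokes drift [16, 10]. Such a drift can be computed by second-order averaging [11], which we carry out with perturbed test functions [5].

Section 2 contains preliminaries and a reduction to finite dimensions. Section 3 proves the first two lines of the table, and Section 4 proves the third.

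## 2. Preliminaries and a Physical Model

We equip $V=V_1\times V_2$ with the norm $\|x\|=\|x_1\|+\|x_2\|$. We write $\partial_iJ$ for the Clarke subdifferential [3] in $x_i$, the other variables being fixed. Then (1) is equivalent to
$$
x_i'(t)\in A_ix_i(t)+g_i(t)+\partial_iJ(t,x(t)),\qquad i=1,2.\tag{4}
$$
All intervals $[a,b]$ below have $a<b$. For $g\in L^2(I,V)$, a *mild solution* on $[a,b]\subset I$ is a continuous function $x$ such that
$$
x_i(t)=T_i(t-a)x_i(a)+\int_a^tT_i(t-s)(g_i(s)+f_i(s))\,ds,
$$
with $f_i\in L^2([a,b],V_i)$ and $f_i(s)\in\partial_iJ(s,x(s))$ a.e. Let $\mathcal S(J,x^0)$ be the set of loads admitting a mild solution on $I$ with $x(0)=x^0$. A pair $(x,u)$ is *feasible* if $u$ is measurable, $x$ is a mild solution on $I$, and (2) holds for a.e. $t$.

We keep the following conditions from [2], for $i=1,2$.

- **(HT)** $T_i(t)$ is compact for $t>0$.
- **(HJ1)** $J(\cdot,x)$ is measurable for every $x$.
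- **(HJ2)** $J(t,\cdot)$ is locally Lipschitz for a.e. $t$.
- **(HJ3)** $\|\partial_iJ(t,x)\|\le\phi_i(t)+L_i\|x_i\|$ for a.e. $t$ and all $x$, with $\phi_i\in L^2(I,\mathbb R^+)$.
- **(U1)** $\mathcal U_i(t,x)\ne\emptyset$ and $\|\mathcal U_i(t,x)\|\le\psi_i(t)+L_i'\|x_i\|$ for all $(t,x)$, with $\psi_i\in L^2(I,\mathbb R^+)$.
- **(U2)** $\bigcap_{\delta>0}\overline{\mathrm{co}}\;\mathcal U_i(O_\delta(t,x))=\mathcal U_i(t,x)$ for a.e. $t$ and all $x$, where $O_\delta$ denotes the $\delta$-neighborhood.

A *mixed modulus* is a function $\omega:[0,\infty)^2\to[0,\infty)$ which vanishes on the axes and is nondecreasing and subadditive in each variable. We denote by $\mathcal J_\omega$ the class of potentials satisfying (HJ1)–(HJ3) and, for some $m$, inequality (3) for a.e. $t$ and all $x,y$. Multiplying $\omega$ by a positive constant does not change this class. Put
$$
\kappa_1(r)=\sup_{s>0}\omega(s,r)/s,\qquad \kappa_2(r)=\sup_{s>0}\omega(r,s)/s,
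$$
so that $\ell_i=\inf_{r>0}\kappa_i(r)\in[0,\infty]$.

**Lemma 2.1.** *Let $\omega$ be a mixed modulus.*

(i) *For $s',r'>0$ we have $\min(1,s/s')\min(1,r/r')\,\omega(s',r')\le4\omega(s,r)$.*

(ii) *If $\ell_1>1$ and $r>0$, then $\omega(\delta,r)\ge\delta$ for all small $\delta>0$. If $\ell_2>1$, the same holds for $\omega(r,\delta)$.*

*Proof.* Monotonicity and subadditivity give $\omega(s',r)\le(1+s'/s)\omega(s,r)$ for $s>0$, and likewise in the second variable. This implies (i). For (ii), choose $s'$ with $\omega(s',r)>s'$ and use $\omega(\delta,r)/\delta\ge\omega(s',r)/(s'+\delta)$. ∎

We need two known facts.

**Theorem 2.2** ([9, Theorem 3.5]; see also [2, Theorem 3.11]). *Let $A$ generate a compact semigroup on a separable Hilbert space $H$. Let $j(t,y)$ be measurable in $t$ and locally Lipschitz in $y$, with $\|\partial j(t,y)\|\le\phi(t)+L\|y\|$ and $\phi\in L^2(a,b)$. Then $y'\in Ay+g+\partial j(t,y)$ has a mild solution on $[a,b]$ for every initial state and every $g\in L^2([a,b],H)$.*

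**Lemma 2.3** ([12]; see [2, Lemma 3.10]). *Under (HT), the operator $f\mapsto\int_0^{\cdot}T_i(\cdot-s)f(s)\,ds$ is compact from $L^2(I,V_i)$ into $C(I,V_i)$.*

The next lemma transfers finite-dimensional examples to arbitrary generators. Its second case uses the condition

- **(HD)** for each $i$, either $\dim V_i\ge3$, or $\dim V_i=2$ and $A_i$ is self-adjoint.

**Lemma 2.4.** *Let $d=1$, or let $d=2$ and assume (HD). There are $d$-dimensional subspaces $E_i\subset V_i$, with orthogonal projections $P_i$, and bounded self-adjoint operators $S_i$ with the following property. Let $j:I\times E_1\times E_2\to\mathbb R$ be measurable in $t$, be $m(t)$-Lipschitz in the state and satisfy (3), where $m\in L^2(I)$. Then*
$$
J(t,x)=\tfrac12\langle S_1x_1,x_1\rangle+\tfrac12\langle S_2x_2,x_2\rangle+j(t,P_1x_1,P_2x_2)\tag{5}
$$
*belongs to $\mathcal J_\omega$. For every mild solution of (4), the functions $\xi_i=P_ix_i$ are absolutely continuous and*
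$$
\xi_i'(t)\in P_ig_i(t)+\partial_ij(t,\xi(t))\quad\text{a.e.}\tag{6}
$$

*Proof.* The domain $D(A_i^*)$ is dense. Take a unit vector $e$ in it, and let $E_i=\mathbb Re$ if $d=1$. If $d=2$, let $E_i$ be spanned by $e$ and a unit vector $e'\in D(A_i^*)$ satisfying the two linear conditions
$$
\langle e,e'\rangle=0,\qquad\langle A_i^*e,e'\rangle=\langle A_i^*e',e\rangle.
$$
Such a vector exists by (HD). In both cases $R_i=A_i^*P_i$ is bounded and $P_iR_i$ is self-adjoint. Hence $S_i=P_iR_i-R_i-R_i^*$ is self-adjoint, and $S_iP_i=-R_i$.

We have $\partial_iJ(t,x)=S_ix_i+\partial_ij(t,P_1x_1,P_2x_2)$, and the quadratic terms do not contribute to $\Box J$. Thus $J\in\mathcal J_\omega$.

Mild solutions are weak solutions [1]. That is, for $v\in D(A_i^*)$ the function $\langle x_i,v\rangle$ is absolutely continuous, with derivative $\langle x_i,A_i^*v\rangle+\langle g_i+f_i,v\rangle$. For $v\in E_i$ the first term equals $-\langle S_ix_i,v\rangle$, which gives (6). ∎

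We identify $E_i$ with $\mathbb R^d$.

As a model, take two heat equations on $(0,\pi)$ with zero boundary temperatures, as in [2]. Here $V_i=L^2(0,\pi)$ and $A_i$ is the Dirichlet Laplacian, so (HT) and (HD) hold. One may take $E_i=\mathrm{span}\{\sin ky:1\le k\le d\}$. The heat sources in our examples then depend on at most two Fourier coefficients of each temperature. They are nonlocal in space, and we make no nonexistence claim for pointwise sources.

## 3. The Existence of Feasible Pairs under a Mixed Modulus

We begin with the positive statements.

**Theorem 3.1.** *Assume (HT), and let $J\in\mathcal J_\omega$ and $x^0\in V$.*

(i) *If $\min(\ell_1,\ell_2)=0$, then $\mathcal S(J,x^0)$ is dense in $L^2(I,V)$.*

(ii) *If $\ell_1=\ell_2=0$, then $\mathcal S(J,x^0)=L^2(I,V)$, and every feedback satisfying (U1)–(U2) admits a feasible pair.*

*Proof.* By symmetry, let $\ell_1=0$. We use the load $g_i+B_iu_i$, taking $\mathcal U_i\equiv\{0\}$ for the statements about $\mathcal S$ and $g=0$ for the statement about feedback.

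**Step 1.** *Dependence on the other variable.* By (3), the function $J(t,\cdot,y_2)-J(t,\cdot,x_2)$ is Lipschitz with constant $m(t)\kappa_1(\|x_2-y_2\|)$ whenever this value of $\kappa_1$ is finite. The sum rule gives
$$
\partial_1J(t,x_1,y_2)\subset\partial_1J(t,x_1,x_2)+m(t)\kappa_1(\|x_2-y_2\|)\,\mathbb B,\tag{7}
$$
where $\mathbb B$ is the closed unit ball. The analogous inclusion holds for $\partial_2J$.

**Step 2.** *Approximate solutions.* Let $t_k=kT/n$ and $x^n(0)=x^0$, and suppose $x^n$ is known on $[0,t_k]$. Choose $s_{ik}\in[t_k,t_{k+1}]$ at which $\psi_i^2$ does not exceed its mean over this interval. On $[t_k,t_{k+1})$ let $u_i^n$ be a constant element of $\mathcal U_i(s_{ik},x^n(t_k))$.

Using Theorem 2.2 on this interval, solve the first inclusion with potential $J(t,\cdot,x_2^n(t_k))$. Then solve the second with potential $J(t,x_1^n(t),\cdot)$. Denote the selections by $f_1^n,f_2^n$.

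Apply Gronwall's inequality to $\max_{s\le t}\|x_i^n(s)\|$. By (HJ3) and (U1), the sequence $x^n$ is bounded in $C(I,V)$, and $u^n,f^n$ are bounded in $L^2$. By Lemma 2.3 we may assume that $u^n\rightharpoonup u$, $f^n\rightharpoonup f$ and $x^n\to x$ uniformly. The limits satisfy the variation of constants formula, and
$$
r_n:=\max_k\max_{t\in[t_k,t_{k+1}]}\|x^n(t)-x^n(t_k)\|\to0.
$$

**Step 3.** *Proof of (i).* The multimap $t\mapsto\partial_1J(t,x^n(t))$ is measurable, with nonempty closed convex values [14]. Hence the projection $\tilde f_1^n(t)$ of $f_1^n(t)$ onto it is measurable. By (7),
$$
\|f_1^n-\tilde f_1^n\|_{L^2}\le\kappa_1(r_n)\|m\|_{L^2}\to0.
$$
The function $x^n$ is an exact mild solution for the load $(g_1+f_1^n-\tilde f_1^n,\,g_2)$, and these loads converge to $g$.

**Step 4.** *Proof of (ii).* Now both $\kappa_i(r)$ tend to zero with $r$. Combine (7) and its analogue with the upper semicontinuity of $J_i^\circ$ in the $i$th variable. For a.e. $t$ this gives
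$$
\limsup_{n\to\infty}\langle f_i^n(t),v\rangle\le J_i^\circ(t,x(t);v)\qquad\forall v\in V_i.
$$
Also, for each $\delta>0$ we have $u_i^n(t)\in\mathcal U_i(O_\delta(t,x(t)))$ when $n$ is large. By Mazur's theorem, suitable convex combinations of the tails of $(u^n,f^n)$ converge a.e. to $(u,f)$. Therefore $f_i(t)\in\partial_iJ(t,x(t))$ a.e., and (U2) gives $u_i(t)\in\mathcal U_i(t,x(t))$ a.e. ∎

Part (ii) fails as soon as one of the two numbers is positive.

**Theorem 3.2.** *If $\max(\ell_1,\ell_2)>0$, then for every $x^0$ there is a time-independent $J\in\mathcal J_\omega$ such that (4), with $g=0$ and $x(0)=x^0$, has no mild solution on any interval $[0,b]$.*

*Proof.* We may assume $\ell_2>1$. By Lemma 2.4 and a translation, it suffices to find a Lipschitz function $j$ on $\mathbb R^2$, with $|\Box j|\le C\omega$, such that $z_i'\in\partial_ij(z)$ has no solution starting at the origin.

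Let $\zeta(s)=e^{-1/s}$ for $s>0$ and $\zeta(s)=0$ otherwise, so that $0\le\zeta'<2/\pi$. Let $\alpha$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\beta\ge0$ be smooth and supported in $(-1,1)$, with $\beta'(0)=-3$.

For $k\ge1$ put $y_k=4^{-k}$ and $\varepsilon_k=y_k\zeta(y_k/2)/16$. By Lemma 2.1(ii), choose $0<\delta_k\le\varepsilon_k$ with $\omega(\varepsilon_k,\delta_k)\ge\delta_k$. Define
$$
j(z)=z_2+\zeta(z_2)\arctan z_1+\sum_{k\ge1}\delta_k\,\alpha\Big(\frac{z_1}{\varepsilon_k}\Big)\beta\Big(\frac{z_2-y_k}{\delta_k}\Big).
$$
The terms of the series are uniformly Lipschitz and are supported in disjoint horizontal strips. Hence $j$ is Lipschitz.

On a rectangle with sides $s,r$, at most two terms of the series contribute to $\Box j$. Each contributes at most $C\delta_k\min(1,s/\varepsilon_k)\min(1,r/\delta_k)$, which is at most $4C\omega(s,r)$ by Lemma 2.1(i). The term $\zeta(z_2)\arctan z_1$ is treated in the same way, because $\omega(1,1)>0$.

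Suppose $z$ is a solution with $z(0)=0$. Since $\partial_1j\ge0$, the function $z_1$ is nonnegative and nondecreasing. Suppose that $z_2$ reaches some level $y_k$, for the first time at $t^*$.

Before $t^*$ the solution crosses the band $y_k/2\le z_2\le3y_k/4$, which meets none of the strips. There $z_2'\le2$, so the solution spends time at least $y_k/8$ in the band. In the band we also have $z_1'\ge\zeta(y_k/2)/2$ as long as $z_1\le1$. Therefore $z_1(t^*)\ge\varepsilon_k$. But $j$ is smooth near $z(t^*)$, and so $z_2'(t^*)\le2-3<0$. This is impossible at a first hitting time from below.

It follows that $z_2\le0$ throughout. For $z_2\le0$ the function $j(\cdot,z_2)$ is constant, so $z_1\equiv0$. Since $j(0,z_2)=z_2$, we obtain $z_2'=1$, a contradiction. ∎

## 4. Lower Bounds on the Control and Nonexistence of Feasible Pairs

We now construct an obstruction which survives perturbation of the load. Put $\Gamma=\pi\mathbb Z^2$ and $\Omega=\mathbb R^2\setminus\Gamma$, and on $\Omega$ define
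$$
\rho=(\sin^2z_1+\sin^2z_2)^{1/2},\qquad p_1=\frac{\sin z_2}{\rho},\qquad p_2=\frac{\sin z_1}{\rho}.
$$
Travelling waves will make a bounded function $N$ decrease at a definite rate on $\Omega$, while a linear term will prevent trajectories from resting on $\Gamma$. The factor $p_i$ switches off the waves in direction $z_i$ on the lines through $\Gamma$ in that direction. As a result, the partial derivatives on $\Gamma$ do not detect the waves. The next lemma shows that enough drift remains.

**Lemma 4.1.** *There is a Lipschitz function $N$ on $\mathbb R^2$, $2\pi$-periodic in each variable and smooth on $\Omega$, whose partial derivatives $N_1,N_2$ satisfy*
$$
Q:=p_1^2N_1^2+p_2^2N_2^2\ge1\quad\text{on }\Omega.
$$

*Proof.* The critical set of $F(z)=\cos z_1+\cos(z_1+z_2)$ is $\Gamma$. At each $\gamma\in\Gamma$, its Hessian $H$ is invertible and $H_{12}=\pm1$.

Choose a smooth function $R$ on $(0,\infty)$ with $R'>0$, $R(r)=\sqrt r$ for small $r$, and $R(r)=r$ for $r\ge1$. For $\gamma\in\Gamma$, $0<r\le1$ and $|e|=1$, put $\Psi(\gamma+re)=\gamma+R(r)e$. Let $\Psi$ be the identity elsewhere. Then $\Psi$ is continuous and restricts to a diffeomorphism of $\Omega$. Set $N=F\circ\Psi$.

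Since $\nabla N\ne0$ on $\Omega$, we have $Q>0$ wherever $p_1p_2\ne0$. Consider a line $z_2\in\pi\mathbb Z$ with the points of $\Gamma$ removed. This set is invariant under $\Psi$. On it, $p_2^2=1$, the vector $\partial\Psi/\partial z_2$ is a positive multiple of $(0,1)$, and $\partial F/\partial z_2=-\sin(z_1+z_2)\ne0$. Hence $Q>0$ there. The vertical lines are treated likewise, since $\partial F/\partial z_1=-\sin(z_1+z_2)$ on them.

As $r\to0$ we have, uniformly in the unit vector $e$,
$$
\nabla N(\gamma+re)\to\tfrac12(He\cdot e)\,e+(He\cdot e^\perp)\,e^\perp,\qquad p_1^2\to e_2^2,\qquad p_2^2\to e_1^2.
$$
Thus $\nabla N$ is bounded and $N$ is Lipschitz. The limiting vector is nonzero because $H$ is invertible. If $e$ lies on a coordinate axis, its component along $e^\perp$ is $\pm H_{12}\ne0$. So $Q(\gamma+re)$ converges uniformly to a positive continuous function of $e$. By periodicity $\inf_\Omega Q>0$, and it remains to multiply $N$ by a constant. ∎

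In the following proposition each block $\xi_i=(\tau_i,z_i)\in\mathbb R^2$ consists of a clock and a position. Mixed differences are taken with respect to the two blocks.

**Proposition 4.2.** *There is an absolute constant $K\ge1$ with the following property. For every mixed modulus with $\ell_1,\ell_2>1$ and every $\lambda>0$, there is a function $h:\mathbb R^2\times\mathbb R^2\to\mathbb R$ such that:*

(a) *$h$ is $K$-Lipschitz, and is $C^\infty$ in each block when the other is fixed;*

(b) *$|\Box h(\xi,\bar\xi)|\le K\omega(|\xi_1-\bar\xi_1|,|\xi_2-\bar\xi_2|)$;*

(c) *for every $M>0$ and every absolutely continuous curve $\xi:[a,b]\to\mathbb R^4$,*
$$
M(b-a)\le\lambda+K\int_a^b\sum_{i=1}^2\big(|z_i'-Mh_{z_i}(\xi)|+|\tau_i'-M|\big)\,dt.\tag{8}
$$

*Proof.* A number $\varepsilon\in(0,1)$ will be fixed in Step 4. The constants $C$, and those implicit in $O(\cdot)$, are independent of $\varepsilon$, $\omega$ and the wavelengths $\delta_n$ chosen below.

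**Step 1.** *Construction.* Take smooth periodic functions $\chi_k$, $k\ge0$, supported in $\{2^{-k-1}<\rho<2^{-k+1}\}$, with $\sum_k\chi_k^2=1$ on $\Omega$. For $n\ge0$ put
$$
\sigma_n=(-1)^n,\qquad a_{in}=\chi_{\lfloor n/2\rfloor}\,p_i\,(1-\sigma_nN_i).
$$
These functions are smooth, periodic and uniformly bounded, and each vanishes near $\Gamma$. Their supports are locally finite in $\Omega$, and each point belongs to them for at most four values of $n$. Moreover,
$$
\frac12\sum_{i,n}\sigma_nN_ia_{in}^2=-2Q\quad\text{on }\Omega.\tag{9}
$$

Let $\Lambda_n\ge1$ bound the $C^{n+2}$ norms of $a_{in}$, $N_ia_{in}$ and $N_ia_{in}a_{il}$ for $i=1,2$ and $l\le n$. By Lemma 2.1(ii) we can choose $\delta_n>0$ successively so that
$$
\delta_{n+1}\le\frac{\delta_n}2,\qquad\delta_n\Lambda_n\le2^{-n}\varepsilon^2,\qquad\min\{\omega(\delta_n,\Lambda_n^{-1}),\,\omega(\Lambda_n^{-1},\delta_n)\}\ge\delta_n.\tag{10}
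$$
Define
$$
h(\xi)=\varepsilon^3z_1+\varepsilon\sum_{i,n}\delta_na_{in}(z)\sin\theta_{in},\qquad\theta_{in}=\frac{z_i-\sigma_n\tau_i}{\delta_n}.
$$

**Step 2.** *Property (a).* By (10), every term of the series is $C$-Lipschitz. At most eight values of $n$ contribute to a difference $h(\xi)-h(\bar\xi)$, so $h$ is $C$-Lipschitz.

Fix $\xi_2$. If $z_2\notin\pi\mathbb Z$, then $\rho\ge|\sin z_2|>0$ and the sum is finite. If $z_2\in\pi\mathbb Z$, then $a_{1n}(\cdot,z_2)=0$ for all $n$. The remaining phases $\theta_{2n}$ are constant, so by (10) the series converges in every $C^q$ norm as a function of $\xi_1$. Thus $h(\cdot,\xi_2)$ is smooth, and the same argument applies to the other block. Termwise differentiation also gives
$$
h_{z_1}(\xi)=\varepsilon^3\quad\text{whenever }z\in\Gamma.\tag{11}
$$

**Step 3.** *Property (b).* Let $s=|\xi_1-\bar\xi_1|$ and $r=|\xi_2-\bar\xi_2|$. Consider a term with $i=1$, and put $c(z_1)=a_{1n}(z_1,z_2)-a_{1n}(z_1,\bar z_2)$. Then
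$$
|c|+\delta_n|c'|\le C\min(1,\Lambda_nr).
$$
Hence the function $\xi_1\mapsto\delta_nc(z_1)\sin\theta_{1n}$ is bounded by $C\delta_n\min(1,\Lambda_nr)$ and has Lipschitz constant at most $C\min(1,\Lambda_nr)$. The mixed difference of this term is therefore at most
$$
C\delta_n\min(1,s/\delta_n)\min(1,\Lambda_nr)\le4C\omega(s,r)
$$
in absolute value, by (10) and Lemma 2.1(i). The terms with $i=2$ are symmetric. At most sixteen values of $n$ contribute to a mixed difference, which proves (b).

**Step 4.** *A bounded Lyapunov function.* On $\{z\in\Omega\}$ consider the operator
$$
\mathcal D=\frac{\partial}{\partial\tau_1}+\frac{\partial}{\partial\tau_2}+h_{z_1}\frac{\partial}{\partial z_1}+h_{z_2}\frac{\partial}{\partial z_2}.
$$
Put $w_i=\sum_na_{in}\cos\theta_{in}$ and $\tilde w_i=\sum_n\sigma_na_{in}\cos\theta_{in}$. By (10), $h_{z_i}=\varepsilon w_i+O(\varepsilon^3)$, and so
$$
\mathcal DN=\varepsilon\sum_iN_iw_i+O(\varepsilon^3).\tag{12}
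$$
Define the first corrector by $W_1=\sum_{i,n}\sigma_n\delta_nN_ia_{in}\sin\theta_{in}$. Then $\partial W_1/\partial\tau_i=-N_iw_i$ and $\partial W_1/\partial z_i=N_i\tilde w_i+O(\varepsilon^2)$. Therefore
$$
\mathcal DW_1=-\sum_iN_iw_i+\varepsilon\sum_iN_iw_i\tilde w_i+O(\varepsilon^3).\tag{13}
$$

In the expansion $w_i\tilde w_i=\sum_{n,l}\sigma_na_{in}a_{il}\cos\theta_{in}\cos\theta_{il}$, the terms with $\sigma_n\ne\sigma_l$ cancel in pairs. The product formula for cosines and (9) give
$$
\sum_iN_iw_i\tilde w_i=-2Q+\sum_\nu c_\nu\cos\varphi_\nu.\tag{14}
$$
Here $\nu=(i,n,l,\pm)$ runs over the indices with $\sigma_n=\sigma_l$, except those of the form $(i,n,n,-)$, and
$$
c_\nu=\tfrac12\sigma_nN_ia_{in}a_{il},\qquad\varphi_\nu=\beta_\nu(z_i-\sigma_n\tau_i),\qquad\beta_\nu=\delta_n^{-1}\pm\delta_l^{-1}.
$$
By (10), $|\beta_\nu|^{-1}\le2\delta_{\max(n,l)}$, and hence $|\beta_\nu^{-1}\nabla c_\nu|\le C$. Thus every term of the second corrector
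$$
W_2=\sum_\nu\sigma_n\beta_\nu^{-1}c_\nu\sin\varphi_\nu
$$
is bounded by $C$ and is $C$-Lipschitz. Since $h_{z_i}=O(\varepsilon)$,
$$
\mathcal DW_2=-\sum_\nu c_\nu\cos\varphi_\nu+O(\varepsilon).\tag{15}
$$

Let $W=N+\varepsilon W_1+\varepsilon^2W_2$. By the bounded overlap of the supports, $W$ is bounded by $C$ and $C$-Lipschitz on $\mathbb R^4$. It is smooth on $\{z\in\Omega\}$ and equals $N(z)$ when $z\in\Gamma$. Combining (12)–(15), we get
$$
\mathcal DW=-2\varepsilon^2Q+O(\varepsilon^3).
$$
We now fix $\varepsilon$, as an absolute constant, so small that $\mathcal DW\le-\varepsilon^2$ on $\{z\in\Omega\}$.

**Step 5.** *The estimate along a curve.* Let $\xi$ be absolutely continuous, and let $e(t)$ be the integrand of (8) with $M=1$. The function $W\circ\xi$ is absolutely continuous. For a.e. $t$ with $z(t)\in\Omega$, the chain rule gives
$$
(W\circ\xi)'\le-\varepsilon^2+Ce.
$$
For $\gamma\in\Gamma$, both $z$ and $W\circ\xi$ are constant on the set $\{t:z(t)=\gamma\}$, so their derivatives vanish a.e. on it. There (11) yields $e\ge\varepsilon^3$, and hence
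$$
(W\circ\xi)'=0\le-\varepsilon^2+e/\varepsilon.
$$
Since $\Gamma$ is countable, $(W\circ\xi)'\le-\varepsilon^2+(C+1/\varepsilon)e$ a.e. on $[a,b]$. Integrating and using the boundedness of $W$, we obtain
$$
b-a\le K+K\int_a^be\,dt\tag{16}
$$
with an absolute constant $K\geq1$. We take $K$ large enough for (a) and (b) as well.

**Step 6.** *Rescaling.* Let $\mu=\lambda/K$. The modulus $\omega(\mu s,\mu r)/\mu$ has the same numbers $\ell_i$ as $\omega$. Let $\tilde h$ be the function constructed for this modulus, and set $h=\mu\tilde h(\cdot/\mu)$. Then (a) and (b) hold. Applying (16) for $\tilde h$ to the curve $t\mapsto\xi(\mu t/M)/\mu$ gives (8). ∎

We can now prove the lower bound. Condition (HT) is not needed in the next three results.

**Theorem 4.3.** *Let $\ell_1,\ell_2>0$ and $M,\eta>0$. There is $J\in\mathcal J_\omega$ of the form (5), $C^\infty$ in each state variable separately, such that every mild solution of (4) on any $[a,b]\subset I$, with any initial state, satisfies*
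$$
\int_a^b\|g(t)\|\,dt\ge M(b-a)-\eta.\tag{17}
$$
*The function $j(t,\cdot)$ is $CM$-Lipschitz with $C$ absolute, and (3) holds with $m\equiv C_\omega M$. Under (HD), $J$ can be taken time-independent.*

*Proof.* After multiplying $\omega$ by a constant, we may assume $\ell_1,\ell_2>1$. Take $h$ from Proposition 4.2 with $\lambda=K\eta$, and put
$$
j(t,z_1,z_2)=KM\,h\big((KMt,z_1),(KMt,z_2)\big).\tag{18}
$$
Then $j(t,\cdot)$ is $K^2M$-Lipschitz and $|\Box j|\le K^2M\omega$. Apply (8) with $KM$ in place of $M$ and $\tau_i=KMt$. For every absolutely continuous curve $z$ this gives
$$
\int_a^b\sum_i|z_i'-j_{z_i}(t,z)|\,dt\ge M(b-a)-\eta.\tag{19}
$$
Since $j$ is separately smooth, $\partial_ij=\{j_{z_i}\}$. Lemma 2.4 with $d=1$ now yields (17).

Under (HD) we use $d=2$, with coordinates $(s_i,z_i)$ on $E_i$. Put $M'=4KM$, $\lambda=2K\eta$, $\tau_i=s_i/(2K)$ and
$$
j=M'\Big[2K(s_1+s_2)+h\big((\tau_1,z_1),(\tau_2,z_2)\big)\Big].
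$$
This function is time-independent and has the required Lipschitz and mixed bounds. From (6) and $|h_{\tau_i}|\le K$ we get
$$
|z_i'-M'h_{z_i}|\le\|g_i\|,\qquad|\tau_i'-M'|\le\frac{M'}{4K}+\|g_i\|.
$$
Hence (8) gives
$$
M'(b-a)\le2K\eta+\tfrac12M'(b-a)+2K\int_a^b\|g\|\,dt,
$$
which is (17). ∎

Superposing these examples in time gives the main nonexistence result.

**Theorem 4.4.** *Let $\ell_1,\ell_2>0$. Let $\Phi:[0,\infty)\to[0,\infty)$ be convex and nondecreasing, with $\Phi(s)/s^2\to\infty$ as $s\to\infty$. There is a time-dependent $J\in\mathcal J_\omega$, $C^\infty$ in each state variable separately, with the following properties on every $[a,b]\subset I$.*

(i) *If (4) has a mild solution on $[a,b]$, then $\int_a^b\Phi(c\|g(t)\|)\,dt=\infty$ for every $c>0$.*

(ii) *The loads admitting a mild solution on $[a,b]$, with any initial state, form a nowhere dense subset of $L^2(I,V)$.*

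*In particular, for $\Phi(s)=s^2\log(1+s)$, no load in $L^p$ with $p>2$ admits a mild solution on any interval.*

*Proof.* Assume $\ell_1,\ell_2>1$ and put $L=2K^2$. Let $D_1,D_2,\dots$ list the closed subintervals of $I$ with distinct rational endpoints, each infinitely often. Choose $M_k\ge1$ successively so that
$$
M_{k+1}\ge(8L+1)M_k,\qquad\Phi(M_k/k)\ge4^kM_k^2,\qquad2^{-k}M_k^{-2}\le|D_k|.
$$
Take a closed interval $I_k\subset D_k$ of length $2^{-k}M_k^{-2}$. Let $j_k$ be the function (18) for $M=M_k$ and $\eta=M_k|I_k|/4$. Then $\sum_i|(j_k)_{z_i}|\le LM_k$.

Almost every $t$ lies in only finitely many $I_k$. For such $t$ put
$$
j(t,z)=\sum_k\mathbf 1_{I_k}(t)j_k(t,z),
$$
and put $j(t,\cdot)=0$ otherwise. This function is separately smooth in $z_1,z_2$. Since $\|\sum_kM_k\mathbf 1_{I_k}\|_{L^2}\le\sum_k2^{-k/2}<\infty$, Lemma 2.4 applies and defines $J\in\mathcal J_\omega$.

We have $M_l|I_l|=2^{-l}/M_l$. The growth of $M_l$ therefore gives
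$$
\sum_{l\ne k}LM_l|I_l\cap I_k|\le L|I_k|\sum_{l<k}M_l+L\sum_{l>k}M_l|I_l|\le\tfrac14M_k|I_k|.
$$
Suppose a mild solution exists on $[a,b]$. Combining this estimate with (6), and with (19) for $j_k$, we obtain
$$
\int_{I_k}\|g\|\,dt\ge\tfrac12M_k|I_k|\qquad\text{whenever }I_k\subset[a,b].\tag{20}
$$
There are infinitely many such $k$. For those with $k\ge2/c$, Jensen's inequality gives
$$
\int_{I_k}\Phi(c\|g\|)\,dt\ge|I_k|\,\Phi(M_k/k)\ge2^k.
$$
This proves (i).

The loads satisfying (20) form a closed subset of $L^2(I,V)$. Any load $g$ is the limit of $g\mathbf 1_{I\setminus I_k}$ along the indices with $I_k\subset[a,b]$, and these loads violate (20). The closed set thus has empty interior, which proves (ii). ∎

**Corollary 4.5.** *Let $\ell_1,\ell_2>0$ and $\psi_1,\psi_2\in L^2(I,\mathbb R^+)$. There is $J\in\mathcal J_\omega$ for which no feasible pair exists, whatever the initial state, the operators $B_i$ and the feedback satisfying (U1) with these $\psi_i$.*

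*Proof.* Let $\psi=1+\psi_1+\psi_2$. By the de la Vallée Poussin theorem [7], there is a convex nondecreasing $G\ge0$ with $G(s)/s\to\infty$ and $G(\psi^2)\in L^1(I)$. Apply Theorem 4.4 with $\Phi(s)=G(s^2)$. The state of a feasible pair is bounded, so (U1) gives $\|g\|\le C\psi$ for some $C>0$. This contradicts Theorem 4.4(i) with $c=1/C$. ∎

We collect the results in their final form.

**Theorem 4.6.** *Assume (HT), and fix $x^0\in V$ and a mixed modulus $\omega$.*

(i) *$\mathcal S(J,x^0)=L^2(I,V)$ for all $J\in\mathcal J_\omega$ if and only if $\ell_1=\ell_2=0$. The same condition is necessary and sufficient for feasible pairs to exist for all $J\in\mathcal J_\omega$ and all feedbacks satisfying (U1)–(U2).*

(ii) *$\mathcal S(J,x^0)$ is dense for all $J\in\mathcal J_\omega$ if and only if $\min(\ell_1,\ell_2)=0$. Otherwise it is nowhere dense for some $J\in\mathcal J_\omega$.*

*Proof.* Sufficiency is Theorem 3.1. Necessity in (i) follows from Theorem 3.2, taking $\mathcal U_i\equiv\{0\}$ for the feedback statement. The rest is Theorem 4.4(ii). ∎

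**Remark 4.7.** The quantitative conclusions are sharp in two respects. First, the bound (17) has the right order in $M$. Let $x_i$ be an orbit of the semigroup generated by $A_i+S_i$, and let $g_i$ cancel the partial gradient of $j$ along $x$. Then $x$ is a mild solution and $\|g(t)\|\le2CM$. Second, the range $p>2$ in Theorem 4.4 cannot include $p=2$. Under (HJ1)–(HJ3), the curve $x_i(t)=T_i(t)x_i^0$ is a mild solution for the load $-f$, where $f_i$ is any measurable selection of $\partial_iJ(t,x(t))$.

**Remark 4.8.** Theorems 3.11 and 3.14 of [2] are the case $\omega=0$ of Theorem 3.1(ii). They remain true for $\omega=\min(sr^\alpha,s^\alpha r)$ with $0<\alpha\le1$, and in particular for $\omega=sr$. On the other hand, Theorem 4.4 already applies to
$$
\omega(s,r)=sr\log(e+1/s)\log(e+1/r).
$$
A smallness condition on $m$ does not restore density when $\ell_1,\ell_2>0$. Indeed, take $M$ arbitrarily small and $\eta=MT/2$ in Theorem 4.3. Then no load in the ball $\|g\|_{L^1}<MT/2$ admits a solution on $I$, from any initial state.
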